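\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cm}[1]{\overline{\mu}^{(#1)}}
\newcommand{\sg}[2]{\overline{\sigma}^{(#2)}_{#1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Which Assumptions Identify Moments of Causal Effects from Marginal Moments?\\
A Complete Answer for Convex Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published trials often report only a few moments of the outcome in each arm. These determine the central moments of the individual causal effect (ICE) $Y_1-Y_0$, up to the same order, if the effect is independent of the baseline outcome $Y_0$. We ask which other assumptions have this property, for bounded outcomes. We give a complete answer for convex response models. These leave the law of $Y_0$ free, are closed under mixing the conditional laws of $Y_1$, and at any single baseline value only confine $Y_1$ to an interval. For $3\le m\le K$, such a model identifies the ICE moments up to order $m$ from $K$ moments per arm if and only if $Y_1=b(Y_0)+a(Y_0)V$, where $a>0$ and $b$ are fixed polynomials of degree at most $(K-1)/(m-1)$ and the first $m-1$ conditional moments of $V$ do not depend on $Y_0$. The same holds for $m=2$ if $K=2$ or the intervals are bounded on one side. A model that violates the criterion fails to identify near every population. We also treat assumptions, convex or not, that are compatible with all marginal distributions. Such an assumption can identify each product moment from finitely many marginal moments only by making $Y_0$ and $Y_1$ independent in every infinitely supported population. Two published trials illustrate the results.
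\end{abstract}

\section{Introduction}

A randomized trial reveals the distributions of the potential outcomes (POs) $Y_0$ and $Y_1$, but not how they are paired within individuals. The average causal effect does not depend on this pairing. Measures of heterogeneity do, including the variance, skewness and kurtosis of the individual causal effect (ICE) $Y_1-Y_0$. Their identification therefore needs a cross-world assumption. One common choice is rank preservation, or comonotonicity \citep{Heckman1997,Kawakami2025,Kawakami2026}. Another is $(Y_1-Y_0)\indep Y_0$, known as independent effect deviation (IED) \citep{Heckman1997,Post2022}.

Often only a table of summary statistics is available for each arm. \citet{Hashimoto2026} studied this setting. They proved that IED identifies the $m$-th central moment $\cm{m}$ of the ICE from marginal central moments of order at most $m$. They also showed by example that rank preservation does not identify the variance of the ICE from the two marginal variances. They regard IED as a strong assumption, and their bounds without it can be very wide. An analyst who doubts IED thus needs to know what else could be assumed.

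We answer this question by proving converses. Outcomes are bounded throughout, although the bound need not be known. Table~\ref{tab:summary} lists the results, which concern two classes of assumptions.
\begin{itemize}
\item \emph{Convex response models} restrict the conditional law of $Y_1$ given $Y_0$ to a convex set, and restrict it at any single baseline value only through its range, an interval. IED is an example. We determine exactly which of these models identify $\cm2,\dots,\cm m$ from $K\ge m$ moments per arm (Theorem~\ref{thm:main}; the case $m=2<K$ needs a side condition). They are polynomial location--scale versions of IED. If the model allows a treatment with no effect and only central moments are used, IED itself is necessary for identifying all ICE moments (Corollary~\ref{cor:ied}).
\item \emph{Irrefutable assumptions} are compatible with any marginal distributions. Rank preservation is an example. With no structural restriction, we show that such an assumption identifies all product moments from marginal moments only if it makes the POs independent, except in finitely supported populations (Theorem~\ref{thm:irref}). Related statements hold for the ICE moments alone. When the outcome has a known finite range some dependence is possible, and we find its sharp limit under identification of $\cm2$ and $\cm3$ from moments of the same order (Theorem~\ref{thm:range}).
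\end{itemize}

The closest earlier results are sufficient conditions. Besides the theorem of \citet{Hashimoto2026}, \citet{Post2022} identified the variance of the ICE when either $Y_1-Y_0$ or $Y_1/Y_0$ is independent of $Y_0$. The sufficiency half of Theorem~\ref{thm:main} is a direct extension of these calculations; the contribution is necessity. \citet{Koch2026} gave a necessary and sufficient condition for a different problem, the identification of the joint distribution of POs through support restrictions. We know of no earlier necessity result for identification from moments.

\begin{table}[t]
\centering\small
\caption{Overview. ``Null'' means that the model allows $Y_1=Y_0$. A dagger marks a side condition, on the range when $m=2<K$ or on the size of the support, given in the theorem.}
\label{tab:summary}
\begin{tabular}{l|llll}
\hline
Result & Assumption & Target & Moments used & Requirement\\
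\hline\hline
Thm.~\ref{thm:main} & convex & $\cm2,\dots,\cm m$ & $K$ & iff polynomial location--scale$^\dagger$\\
Cor.~\ref{cor:ied} & convex, null & all $\cm m$ & central only & iff IED\\
Cor.~\ref{cor:sd} & convex, null & $\cm2$ & $2$ & iff additive or proportional mean\\
\hline
Thm.~\ref{thm:irref} & irrefutable & $\cm2$ & $2$ & zero covariance\\
Thm.~\ref{thm:irref} & irrefutable & $\cm2,\cm3$ & $4$ & zero covariance$^\dagger$\\
Thm.~\ref{thm:irref} & irrefutable & all $\E[Y_0^iY_1^j]$ & finitely many & independence$^\dagger$\\
Thm.~\ref{thm:range} & irrefutable on $[0,1]$ & $\cm2,\cm3$ & $2$ and $3$ & sharp limit on covariance\\
\hline
\end{tabular}
\end{table}

\section{Motivating Examples}
\label{sec:examples}

We use the two trials analyzed by \citet{Hashimoto2026}, and take the summary statistics in Table~\ref{tab:data} from their paper.

The first is the knee surgery trial of \citet{Moseley2002}, in which the outcome is the time needed for a walking and stair-climbing task. Without a cross-world assumption, the variance of the ICE lies in $[19.36,806.56]$. It equals $124.96$ under IED, and $95.38$ if instead $Y_1/Y_0\indep Y_0$. Other assumptions of the same kind might give very different values. To rule this out, one needs a list of all assumptions of that kind that identify the variance.

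The second is the study of aerobic exercise and muscle mass percentage by \v{S}pirtovi\'c and colleagues. Under IED, \citet{Hashimoto2026} obtain an ICE with skewness $4.045$ and kurtosis $1.348$. No distribution has these values, because kurtosis is at least squared skewness plus one \citep{Pearson1916}, which here is $17.36$. With 64 participants the discrepancy may be sampling error. It does show that reported moments can contradict IED even when the variances are in the right order. Rank preservation can never be contradicted in this way. One would like an assumption that shares this feature and still works with summary statistics.

\begin{table}[t]
\centering\small
\caption{Reported summary statistics. SD denotes standard deviation.}
\label{tab:data}
\begin{tabular}{ll|rrrr}
\hline
Trial & Arm & Mean & SD & Skewness & Kurtosis\\
\hline\hline
Knee surgery & Control & 47.7 & 12.0 & -- & --\\
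 & Treated & 52.6 & 16.4 & -- & --\\
Aerobic exercise & Control & 45.469 & 4.573 & 0.648 & 3.652\\
 & Treated & 44.125 & 5.262 & 0.915 & 3.273\\
\hline
\end{tabular}
\end{table}

\section{Notation and Background}

A \emph{population} is a joint law $P$ of $(Y_0,Y_1)$ with bounded support. An \emph{assumption} is a set $\cA$ of populations. For $x\in\{0,1\}$ we write
\[
e_x=\E[Y_x],\qquad \tau=e_1-e_0,\qquad \sg{x}{k}=\E[(Y_x-e_x)^k],\qquad \cm{m}=\E[(Y_1-Y_0-\tau)^m].
\]
The available information is $M_K(P)=(\E[Y_0^k],\E[Y_1^k])_{1\le k\le K}$. Thus $M_2$ is equivalent to the means and SDs, and $M_4$ adds skewness and kurtosis. We use $u$ for values of $Y_0$, $y$ for values of $Y_1$, $\delta_y$ for a point mass, and $\cP_K$ for the real polynomials in one variable of degree at most $K$.

\begin{definition}[Identification from moments]
A quantity is \emph{identified from $K$ moments} under $\cA$ if it takes the same value at any two members of $\cA$ with the same $M_K$. It is \emph{moment-identified} if this holds for some finite $K$. It is \emph{locally identified from $K$ moments} if, for some $P^*\in\cA$ and $\varepsilon>0$, it is identified from $K$ moments among the members of $\cA$ within total variation distance $\varepsilon$ of $P^*$.
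\end{definition}

The identifying formula is not required to be continuous, or even measurable. For reference, the formula of \citet[Theorem~1]{Hashimoto2026} under IED is the recursion
\begin{equation}\label{eq:hkt}
\cm{m}=\sg1m-\sg0m-\sum_{\ell=2}^{m-2}\binom m\ell\cm{m-\ell}\,\sg{0}{\ell}.
\end{equation}

\section{Identification under convex response models}

Fix a nondegenerate interval $I$ of possible baseline values. A \emph{mechanism} is a Markov kernel $\kappa=(\kappa_u)_{u\in I}$, where $\kappa_u$ is the law of $Y_1$ given $Y_0=u$. We require the supports of the $\kappa_u$ to be uniformly bounded for $u$ in any compact subset of $I$. A mechanism is \emph{deterministic} if every $\kappa_u$ is a point mass. The \emph{null mechanism} is $\kappa_u=\delta_u$.

\begin{definition}[Convex response model]
A \emph{convex response model} is a set $\cK$ of mechanisms with two properties.
\begin{itemize}
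\item[(R1)] $\cK$ is convex.
\item[(R2)] For each $u\in I$ there is a nondegenerate interval $R_u$ such that every $\kappa\in\cK$ has $\kappa_u(R_u)=1$, and for every $y\in R_u$ some $\kappa\in\cK$ has $\kappa_u=\delta_y$.
\end{itemize}
The corresponding assumption consists of the populations $\alpha(du)\kappa_u(dy)$, where $\kappa\in\cK$ and $\alpha$ is any law with compact support in $I$.
\end{definition}

Leaving $\alpha$ free means that the assumption survives selection on the baseline outcome. By (R1), it survives pooling two populations with the same baseline law. By (R2), it concerns how responses at different baseline values are related: at one baseline value it restricts only the range.

IED defines such a model. So does every equation $Y_1=f(Y_0,U)$ in which $U\indep Y_0$ has an arbitrary bounded law, $f$ is known and continuous, and no $f(u,\cdot)$ is constant. Further examples are $Y_1\ge Y_0$ \citep{Manski1997}, stochastic monotonicity of $Y_1$ in $Y_0$, and the requirement that $\E[Y_1-Y_0\mid Y_0]$ be constant, linear or monotone.

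\subsection{The criterion}

\begin{theorem}\label{thm:main}
Let $\cK$ be a convex response model and $2\le m\le K$. If $m=2<K$, assume also that no $R_u$ is the whole line, or that the mechanisms in (R2) can be chosen deterministic. The following are equivalent.

(a) $(\cm2,\dots,\cm m)$ is identified from $K$ moments.

(b) $(\cm2,\dots,\cm m)$ is locally identified from $K$ moments.

(c) There are polynomials $a$ and $b$ of degree at most $(K-1)/(m-1)$, with $a>0$ on $I$, such that under every mechanism in $\cK$ the variable
\begin{equation}\label{eq:V}
V=\frac{Y_1-b(Y_0)}{a(Y_0)}
\end{equation}
has conditional moments $\theta_j=\E[V^j\mid Y_0=u]$, $1\le j\le m-1$, that do not depend on $u$.
\end{theorem}

The polynomials belong to the model, whereas the $\theta_j$ vary with the mechanism. Under (c), with $\theta_0=1$,
\begin{equation}\label{eq:formula}
\E[Y_0^iY_1^j]=\sum_{\ell=0}^j\binom j\ell\theta_\ell\,\E\bigl[Y_0^i\,a(Y_0)^\ell\, b(Y_0)^{j-\ell}\bigr],\qquad j\le m-1.
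\end{equation}
The equations with $i=0$ determine $\theta_1,\dots,\theta_{m-1}$ in turn. The remaining ones give the product moments needed for $\cm2,\dots,\cm m$.

No functional form and no continuity in $u$ is assumed in Theorem~\ref{thm:main}. Both follow from identifiability. The equivalence with (b) shows that failure is not confined to unusual populations: if (c) is false, every neighborhood of every population contains two members that the reported moments cannot distinguish and that have different ICE moments. The degree bound is exact. For example, with $K=4$ the variance can be identified with cubic $a$ and $b$, but identifying the third moment as well forces both to be affine. Appendix~\ref{app:counter} shows that (R1), (R2) and the side condition cannot be dropped.

\begin{corollary}\label{cor:all}
Under a convex response model, every $\cm m$ is moment-identified if and only if there are polynomials $a,b$, with $a>0$ on $I$, such that the variable \eqref{eq:V} satisfies $V\indep Y_0$ in every population of the model.
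\end{corollary}

{\bf Remark.} For the model $Y_1=f(Y_0,U)$ above, apply Theorem~\ref{thm:main} with $m=2$ to the mechanisms with constant $U$. The variance of the ICE is moment-identified exactly when $f(u,v)=b(u)+a(u)\theta(v)$ for such polynomials and some function $\theta$. All higher moments are then moment-identified too. For instance, for an outcome in $(0,1)$, an effect that is independent of $Y_0$ on the logit scale does not identify $\cm2$ from any finite number of moments.

\subsection{Necessity of IED}

An assumption used to evaluate a treatment should allow it to have no effect. Adding this requirement gives a converse to \eqref{eq:hkt}, which uses central moments only.

\begin{corollary}\label{cor:ied}
Let $\cK$ be a convex response model that contains the null mechanism.

(1) Let $m\ge2$. The vector $(\cm2,\dots,\cm m)$ is a function of $(\sg0k,\sg1k)_{k\le m}$ if and only if, under every mechanism, $\E[(Y_1-Y_0)^j\mid Y_0=u]$ does not depend on $u$ for $j\le m-1$. It is then given by \eqref{eq:hkt}.

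(2) Every $\cm m$ is a function of finitely many marginal central moments if and only if every population of the model satisfies IED.
\end{corollary}

If the means are used as well, exactly one further family appears for the variance.

\begin{corollary}\label{cor:sd}
A convex response model that contains the null mechanism identifies $\cm2$ from two moments if and only if one of the following holds.

(1) Under every mechanism, $\E[Y_1-Y_0\mid Y_0=u]$ is constant. Then $\cm2=\sg12-\sg02$.

(2) There is a fixed $c\notin I$ such that, under every mechanism, $\E[Y_1-Y_0\mid Y_0=u]$ is proportional to $u-c$. Then
\begin{equation}\label{eq:anchor}
\cm2=\sg12-\sg02-\frac{2\tau\,\sg02}{e_0-c}.
\end{equation}
\end{corollary}

Thus the additive and multiplicative variance formulas of \citet{Post2022} are the only ones in this class, up to the choice of the origin $c$. If $I=\R$, only the additive formula remains.

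\section{Identification under irrefutable assumptions}

Rank preservation is not closed under mixing, so Theorem~\ref{thm:main} does not apply to it. We now drop all structural requirements and keep only one feature of rank preservation.

\begin{definition}[Irrefutable assumption]
An assumption is \emph{irrefutable} if every pair of finitely supported laws on $\R$ is the pair of marginals of one of its members.
\end{definition}

Equivalently, no finite list of population moments contradicts the assumption. Indeed, a law with $n$ atoms is determined by $2n$ moments, and any finite list of moments of a law is shared by a finitely supported law.

\subsection{Outcomes with no known range}

\begin{theorem}\label{thm:irref}
Let $\cA$ be an irrefutable assumption and let $P\in\cA$.

(1) If $\cm2$ is identified from two moments, then $\cm2=\sg12+\sg02$ under $P$.

(2) The same conclusion holds if $\cm2$ is identified from four moments, $\cm3$ is moment-identified, and at least one PO takes three or more values under $P$.

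(3) If every $\E[Y_0^iY_1^j]$ is moment-identified and $P$ has infinite support, then $Y_0\indep Y_1$ under $P$.

(4) If every $\cm m$ is given on $\cA$ by a polynomial in finitely many marginal moments, then the ICE has the same law under $P$ as it would have if the POs were independent.
\end{theorem}

In (3), each product moment may use its own number of marginal moments, however large. IED has each of the four identification properties, and so do its formulas without making the POs independent. The theorem shows that this is possible only because IED can be refuted.

{\bf Remark.} Suppose that $\cA$ is unchanged when $Y_1$ is multiplied by any $s>0$, as is the case for rank preservation and for every fixed copula. If each $\cm m$ is moment-identified, then so is the polynomial $s\mapsto\E[(sY_1-Y_0)^m]$, and hence so is every product moment. Part (3) then applies. This extends the counterexample of \citet{Hashimoto2026} from one copula to all copulas other than independence, when the target is the full sequence of ICE moments.

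\subsection{Outcomes with a known range}

The proof of Theorem~\ref{thm:irref} uses marginals with distant atoms. A known range excludes these, and some dependence then becomes possible. We rescale the range to $[0,1]$.

\begin{theorem}\label{thm:range}
Let $\cA$ be a set of populations on $[0,1]^2$ such that every pair of finitely supported laws on $[0,1]$ is the pair of marginals of a member. Suppose that $\cm2$ is identified from two moments and $\cm3$ from three. Then every member with positive variances satisfies
\begin{equation}\label{eq:range}
-\frac1{\max\{e_0e_1,\,(1-e_0)(1-e_1)\}}\le\frac{\Cov(Y_0,Y_1)}{\sg02\,\sg12}\le\frac1{\max\{e_0(1-e_1),\,(1-e_0)e_1\}}.
\end{equation}
Each endpoint is attained, for all such marginals at once, by an assumption of this kind that identifies every $\cm m$ from $m$ moments.
\end{theorem}

The attaining laws are those of \citet{Sarmanov1966}, whose parameter range is known \citep{Lee1996}. The new statement is that no assumption with these identification properties allows more. The denominator in \eqref{eq:range} is a product of variances. For instance, if both means are at the center of a range that is six SDs wide in each arm, the correlation is at most $1/9$.

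\section{Case Studies}

We treat the entries of Table~\ref{tab:data} as population values.

\subsection{The knee surgery trial}

{\bf Setting.} The outcome is a positive time, so we take $I=(0,\infty)$. We have $\tau=4.9$, $\sg02=144$ and $\sg12=268.96$.

{\bf Results.} Consider any convex response model that is compatible with these data, allows no effect, and identifies the variance from means and SDs. By Corollary~\ref{cor:sd}, it gives either $124.96$ or
\[
124.96-\frac{1411.2}{47.7-c}\qquad\text{for some }c\le0.
\]
The two values in Section~\ref{sec:examples} are therefore the extremes, and every such model puts the SD of the ICE between $9.7$ and $11.2$ seconds. This is agreement among identifying models, and gives no guarantee if all of them are false. By Theorem~\ref{thm:irref}(1), an irrefutable assumption that identifies the variance from the same information must give $412.96$, an SD of $20.3$ seconds.

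\subsection{The aerobic exercise study}

{\bf Setting.} The outcome is a percentage, with known range $[0,100]$, and four moments are reported.

{\bf Results.} By Corollary~\ref{cor:ied}(1), every convex response model that allows no effect and identifies $(\cm2,\cm3,\cm4)$ from the reported central moments uses \eqref{eq:hkt}. The reported values thus contradict all these models, including those weaker than IED. An assumption as in Theorem~\ref{thm:range} avoids contradiction. However, \eqref{eq:range} confines its correlation to $[-0.008,0.010]$ and its value of $\cm2$ to $[48.1,49.0]$. It is practically indistinguishable from independence of the POs, which gives $48.6$.

\section{Conclusion}

We have characterized the convex response models that identify moments of the ICE from marginal moments. Within this class, identification requires the analyst to specify a polynomial location and scale in advance, and to assume that the standardized response has conditional moments free of the baseline. We have also shown that irrefutable assumptions offer little alternative: under the identification requirements of Theorems~\ref{thm:irref} and~\ref{thm:range}, they exclude or severely limit correlation between the POs.

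The two classes do not exhaust all assumptions, as the first two examples in Appendix~\ref{app:counter} show. Theorem~\ref{thm:main} does not cover outcomes confined to a known finite set, and we have not considered sampling error. We do not know whether Theorem~\ref{thm:irref}(4) remains true when the identifying formulas are arbitrary functions. Another open problem is the analogue of Theorem~\ref{thm:main} for several trials that share a mechanism but differ in their baseline laws.

\appendix

\section{Counterexamples}
\label{app:counter}

\subsection{The hypotheses of Theorem~\ref{thm:main}}

Let $I=\R$. Note that (c) confines the functions $u\mapsto\E[Y_1\mid Y_0=u]$ to a line $\{b+\theta a:\theta\in\R\}$.

{\bf Without (R1).} Let $Y_1=(1+\Var(V))Y_0+V$, where $V\indep Y_0$ has any bounded law. Constant $V$ gives (R2). Since $\sg12=(1+\Var(V))^2\sg02+\Var(V)$ is strictly increasing in $\Var(V)$, the slope is identified. Then \eqref{eq:formula} identifies every $\cm m$ from $m$ moments. The conditional means form a two-parameter family, so (c) fails.

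{\bf Without (R2).} Let $Y_1=(1+Z)Y_0+V$, where $Z$ is a fair random sign, $V$ has any bounded law, and $Z,V,Y_0$ are independent. This model is convex. The moments of $V$ are identified recursively, and hence so are those of the ICE. The conditional means $u+\E[V]$ force $a$ to be constant. The conditional variance is $u^2+\Var(V)$, so (c) fails for $m\ge3$.

{\bf Without the side condition.} Let $\cK$ consist of all mechanisms for which there are $\theta,\theta'\in\R$ with
\[
\E[Y_1\mid Y_0=u]=\theta+\theta'u,\qquad \E[Y_1^3\mid Y_0=u]=\theta'\qquad\text{for all }u.
\]
This set is convex. Every $(\theta,\theta')$ occurs. To see this, take $Y_1=\theta+\theta'u+s(u)W$, where $W$ is bounded with $\E[W]=0\ne\E[W^3]$, and $s(u)$ is the largest real root of the cubic equation given by the second constraint. Given $u$ and $y$, choose $\theta'=y^3$ and $\theta=y-\theta'u$, and replace $\kappa_u$ by $\delta_y$. This proves (R2) with $R_u=\R$. Now $\Cov(Y_0,Y_1)=\E[Y_1^3]\,\sg02$, so $\cm2$ is identified from three moments, although (c) fails.

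\subsection{The hypotheses of Theorem~\ref{thm:irref}}

{\bf Without $\cm3$ in part (2).} Let $k_x$ be the kurtosis of $Y_x$. Assume that the POs have correlation $1/(4\sqrt{k_0k_1})$ whenever both are nonconstant. This identifies $\cm2$ from four moments. It is also irrefutable. Let $\xi_x$ be $\mathrm{sign}(Y_x-e_x)$ minus its mean, and multiply the product of the marginals by $1+\gamma\xi_0\xi_1$, where $0\le\gamma\le1/4$. The result has the same marginals and has covariance $\gamma\,\E|Y_0-e_0|\,\E|Y_1-e_1|$. H\"older's inequality gives $\E|Y_x-e_x|\ge(\sg x2/k_x)^{1/2}$, so some $\gamma$ yields the required correlation.

{\bf Without the support conditions.} Assume comonotonicity when both POs take at most two values, and independence otherwise. Four moments reveal which case holds, and in the first case they determine the marginals. This irrefutable assumption makes every product moment moment-identified, and it has dependent members.

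\section{Proofs}

For a convex response model $\cK$, a point $u\in I$ and a polynomial $q$, let $T_uq$ be the function on $\cK$ given by
\[
(T_uq)(\kappa)=\int q\,d\kappa_u .
\]
For a finitely supported law $\alpha$ on $I$, put $T_\alpha=\int T_u\,\alpha(du)$. These maps are linear and send the polynomial $1$ to the constant function $1$. By (R2), each $T_u$ is injective. For a polynomial $h(u,y)$ we write $h_u=h(u,\cdot)$.

We use two classical facts \citep[Chapters 1 and 2]{Akhiezer1965}.
\begin{itemize}
\item[(F1)] Let $s_0=1$ and let the Hankel matrix $(s_{i+j})_{0\le i,j\le n}$ be positive definite. For all but at most $n$ real numbers $t$, there is a law with exactly $n+1$ atoms, one of them $t$, whose moments are $s_0,\dots,s_{2n}$. The hypothesis holds for the moments of any bounded law with at least $n+1$ support points.
\item[(F2)] (Gaussian quadrature.) A law on $[0,1]$ with at least three support points shares its first three moments with a two-point law on $[0,1]$.
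\end{itemize}

\subsection{Lemmas}

The first lemma is a rank condition in the tradition of \citet{Rothenberg1971}. The moments are polynomial in mixture weights, which lets us transfer the condition from one population to all others.

\begin{lemma}\label{lem:rank}
Let $h(u,y)$ be a polynomial such that $\E[h(Y_0,Y_1)]$ is locally identified from $K$ moments under a convex response model $\cK$. Let $\alpha$ be a finitely supported law on $I$ such that $T_\alpha$ is injective on $\cP_K$. Then there is a unique $q\in\cP_K$ with
\begin{equation}\label{eq:mult}
T_\alpha q=\int T_uh_u\,\alpha(du).
\end{equation}
Moreover, for every $\kappa\in\cK$, the function $u\mapsto (T_u[h_u-q])(\kappa)$ is a polynomial of degree at most $K$ on $I$.
\end{lemma}

\begin{proof}
Let identification hold near the population $P^*$ given by $(\alpha^*,\kappa^*)$. Choose a finite set $F\subset I$ that has at least $K+1$ points and contains the support of $\alpha$. Choose a finite set $G\subset\cK$, containing $\kappa^*$, such that $q\mapsto(T_\alpha q)|_G$ is injective on $\cP_K$. This is possible because $\cP_K$ has finite dimension.

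Consider the signed baseline laws $s_*\alpha^*+\sum_{u\in F}s_u\delta_u$ and the signed mechanisms $\sum_{\kappa\in G}w_\kappa\kappa$, where $s$ and $w$ are real vectors whose entries each sum to one. On this affine space of pairs $(s,w)$, both $M_K$ and $H=\E[h(Y_0,Y_1)]$ are polynomial maps. Let $O$ be the nonempty open subset on which all weights are positive and $s_*w_{\kappa^*}>1-\varepsilon$. By (R1), its points are populations of the model within distance $\varepsilon$ of $P^*$. Hence $H$ is a function of $M_K$ on $O$.

It follows that the Jacobian of $(M_K,H)$ has rank at most $2K$ on $O$. Otherwise the image of $O$ would contain an open subset of $\R^{2K+1}$. The minors of the Jacobian are polynomials, so the rank is at most $2K$ on the whole affine space.

Now fix $\kappa\in G$ and consider the point $(\alpha,\kappa)$. There the Jacobian of $M_K$ is block triangular and has rank $2K$. Indeed, the moments of $Y_0$ depend only on $s$, and have rank $K$ by the Vandermonde determinant. The moments of $Y_1$ have rank $K$ in the $w$ directions, because $T_\alpha q$ is constant on $G$ only for constant $q\in\cP_K$. Therefore $dH$ is a combination of the rows of this Jacobian. That is, there are $p,q\in\cP_K$ such that $\E[h(Y_0,Y_1)-p(Y_0)-q(Y_1)]$ has zero differential at $(\alpha,\kappa)$.

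The $w$ directions show that $\int T_u[h_u-q]\,\alpha(du)$ is constant on $G$. After changing the constant term of $q$, \eqref{eq:mult} holds on $G$. This determines $q$. So $q$ does not depend on $\kappa$ or $F$, and it does not change when $G$ is enlarged. Hence \eqref{eq:mult} holds on $\cK$.

The $s$ directions show that $(T_u[h_u-q])(\kappa)-p(u)$ is constant on $F$. Any $\kappa\in\cK$ can be put into $G$, and $F$ can be enlarged arbitrarily. A function that agrees with an element of $\cP_K$ on every finite set belongs to $\cP_K$, which completes the proof.
\end{proof}

Given an interval $J$ and a linear space $Q$ of polynomials, call $z\in J$ \emph{exposed} if some $q\in Q$ vanishes at $z$ and is positive on $J\setminus\{z\}$.

\begin{lemma}\label{lem:exposed}
Let $J$ be a nondegenerate interval and let $Q$ strictly contain $\cP_1$. If $Q\supseteq\cP_2$ or $J\ne\R$, then infinitely many points of $J$ are exposed.
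\end{lemma}

\begin{proof}
If $Q\supseteq\cP_2$, use $(y-z)^2$. Otherwise $J\neq\R$; take $p\in Q$ of degree at least two. We claim that, after possibly replacing $p$ by $-p$, there is an open interval of slopes $s$ for which $p(y)-sy$ attains its minimum over the closure $\overline J$, and does so only at interior points.

If $\overline J$ is compact, choose the sign so that $p$ is somewhere strictly below its chord, and take $s$ near the slope of the chord. If $\overline J=[l,\infty)$, choose the sign so that $p(y)\to+\infty$ as $y\to\infty$, and take $s>p'(l)$. The remaining case is symmetric.

On this interval the function $s\mapsto\min_{y\in\overline J}(p(y)-sy)$ is concave, and each minimizer $z$ gives a supergradient $-z$. So the minimizer is unique for all but countably many $s$, and it is then exposed. Since $p'(z)=s$, different slopes give different points.
\end{proof}

The next lemma shows that arbitrarily small changes can equalize any number of higher moments. It is the reason why Theorem~\ref{thm:irref}(3) holds however many moments are used.

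\begin{lemma}\label{lem:pad}
Let $\alpha$ be a bounded law with at least $n+1$ support points. Let $\alpha_0,\dots,\alpha_n$ be finitely supported laws that have the first $2n$ moments of $\alpha$. For every $N\ge n$ and $\varepsilon\in(0,1)$ there are finitely supported laws $\alpha_l^\varepsilon=(1-\varepsilon)\alpha_l+\varepsilon\rho_l$, with each $\rho_l$ a law, that have the first $2n$ moments of $\alpha$ and share their first $2N$ moments with each other.
\end{lemma}

\begin{proof}
Prescribe the $k$-th moment of $\rho_l$ to be that of $\alpha$ for $k\le2n$, and to be
\[
c_k-\frac{1-\varepsilon}{\varepsilon}\int u^k\,\alpha_l(du)\qquad\text{for }2n<k\le2N.
\]
Put $c_k=0$ for odd $k$. The constant $c_{2j}$ occurs in the Hankel matrix with indices $0,\dots,j$ only in its last diagonal entry. We can therefore choose $c_{2n+2},\dots,c_{2N}$ in turn so large that these matrices are positive definite for every $l$. The laws $\rho_l$ then exist by (F1). For $2n<k\le 2N$, the $k$-th moment of $\alpha_l^\varepsilon$ is $\varepsilon c_k$, which does not depend on $l$.
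\end{proof}

\begin{lemma}\label{lem:far}
Let $\alpha$ be a bounded law with at least $n+1$ support points, and let $1\le i\le n$, $B<\infty$ and $c\in\R$. Suppose that, for any laws $\alpha_0,\dots,\alpha_n$ with $n+1$ atoms each and with the first $2n$ moments of $\alpha$, there are pairs $(A_l,Z_l)$ such that

(i) $A_l\sim\alpha_l$, $|Z_l|\le B$ and $\Cov(A_l^i,Z_l)=c$;

(ii) for $0\le r\le n$, $\E[A_l^rZ_l]$ does not depend on $l$.

\noindent Then $c=0$.
\end{lemma}

\begin{proof}
Let $s_k$ be the moments of $\alpha$. For all large $L$, (F1) gives such laws $\alpha_l$ with an atom at $(l+1)L$. As $A_l$ takes $n+1$ values, $\E[Z_l\mid A_l]=f_l(A_l)$ for some $f_l\in\cP_n$. The coefficients of $f_l$ solve a linear system with the invertible matrix $(s_{r+k})_{0\le r,k\le n}$ and the right-hand side $(\E[A_l^rZ_l])_{0\le r\le n}$. By (ii), all $f_l$ are equal to one polynomial $f(u)=\sum_k\varphi_ku^k$.

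By (i), the polynomial $z\mapsto f(Lz)$ is bounded by $B$ at $z=1,\dots,n+1$. Lagrange interpolation gives $|\varphi_k|\le C_nBL^{-k}$, where $C_n$ depends only on $n$. Hence
\[
c=\sum_{k=1}^n\varphi_k(s_{i+k}-s_is_k)=O(1/L).
\]
Letting $L\to\infty$ proves the lemma.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (c), and let $d=\lfloor(K-1)/(m-1)\rfloor\ge1$. For $i+j\le m$ and $j\le m-1$, the polynomials in $Y_0$ on the right of \eqref{eq:formula} have degree at most $m-j+dj\le1+d(m-1)\le K$. Since $\E[a(Y_0)^j]>0$, the equations with $i=0$ determine the $\theta_j$ from $M_K$. So $M_K$ determines every product moment of total order at most $m$, the remaining one being $\E[Y_1^m]$. This gives (a), and (a) implies (b).

Now assume (b), and fix $u_0\in I$. For $1\le j\le m$ put
\[
h^j(u,y)=(y-u)^j-(y-u_0)^j .
\]
Since $K\ge m$, the expectations of $h^j(Y_0,Y_1)$ and of $Y_0Y_1$ are functions of $M_K$ and $(\cm2,\dots,\cm m)$. So Lemma~\ref{lem:rank} applies to them.

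\underline{\emph{Step 1: a linear relation between two baseline values.}}
Fix $u\in I\setminus\{u_0\}$ and let $\alpha_t=(\delta_{u_0}+t\delta_u)/(1+t)$. We work in the finite-dimensional space $T_{u_0}\cP_K+T_u\cP_K$, with any norm. Because $T_{u_0}$ is injective, $T_{u_0}+tT_u$ is bounded below on $\cP_K$, uniformly for $t$ in some interval $[0,t_0]$ with $t_0>0$. As $h^j_{u_0}=0$, Lemma~\ref{lem:rank} gives $q_{j,t}\in\cP_K$ with
\begin{equation}\label{eq:pencil}
(T_{u_0}+tT_u)\,q_{j,t}=t\,T_uh^j_u,\qquad 0<t\le t_0 .
\end{equation}
Let $Q$ be the span of all $h^j_u$ and all $q_{j,t}$. The degree of $h^j_u$ is exactly $j-1$, so $\cP_{m-1}\subseteq Q\subseteq\cP_K$.

By \eqref{eq:pencil}, $q_{j,t}\to0$ as $t\to0$. Dividing \eqref{eq:pencil} by $t$ then gives
\[
T_uh^j_u=\lim_{t\to0}T_{u_0}(q_{j,t}/t)\in T_{u_0}Q.
\]
Using \eqref{eq:pencil} again, $T_uq_{j,t}\in T_{u_0}Q$. Thus $T_uQ\subseteq T_{u_0}Q$, and $S=T_{u_0}^{-1}T_u$ is an injective linear map from $Q$ to itself with $S1=1$. By definition,
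\begin{equation}\label{eq:S}
\int q\,d\kappa_u=\int Sq\,d\kappa_{u_0}\qquad(q\in Q,\ \kappa\in\cK).
\end{equation}

\underline{\emph{Step 2: the relation is an affine change of variable.}}
Let $\phi$ be the image under $S$ of the polynomial $y$. It is nonconstant, because $S$ is injective and $S1=1$. We claim that $\phi$ is affine and that $Sq=q\circ\phi$ for all $q\in Q$. The argument is modeled on the Banach--Stone theorem. The claim is clear if $Q=\cP_1$, so suppose that $Q\ne\cP_1$.

We first show that for infinitely many $z$ there are a point $v$ and a mechanism with $\kappa_{u_0}=\delta_v$ and $\kappa_u=\delta_z$. This is immediate if the mechanisms in (R2) can be chosen deterministic. In all other cases either $Q\supseteq\cP_2$ (when $m\ge3$ or $K=2$) or $R_u\ne\R$. By Lemma~\ref{lem:exposed}, infinitely many $z\in R_u$ are then exposed. Let $q\in Q$ expose $z$. We apply \eqref{eq:S} three times.
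\begin{itemize}
\item Mechanisms that are point masses at $u_0$ show that $Sq\ge0$ on $R_{u_0}$.
\item A mechanism with $\kappa_u=\delta_z$ has $\int Sq\,d\kappa_{u_0}=0$. So $Sq(v)=0$ for some $v\in R_{u_0}$.
\item A mechanism with $\kappa_{u_0}=\delta_v$ has $\int q\,d\kappa_u=0$. So it has $\kappa_u=\delta_z$.
\end{itemize}

For each such pair $(v,z)$, \eqref{eq:S} gives $Sp(v)=p(z)$ for all $p\in Q$, and in particular $z=\phi(v)$. There are therefore infinitely many $v$ with $Sp(v)=p(\phi(v))$. Hence $Sp=p\circ\phi$. Taking $p$ of maximal degree in $Q$ and using $Sp\in Q$ shows that $\deg\phi=1$. This proves the claim.

Write $\phi(v)=b(u)+a(u)v$ with $a(u)\ne0$, and set $a(u_0)=1$, $b(u_0)=0$. This defines functions $a,b$ on $I$, and \eqref{eq:S} becomes
\begin{equation}\label{eq:ls}
\int q\,d\kappa_u=\int q\bigl(b(u)+a(u)v\bigr)\,\kappa_{u_0}(dv)\qquad(q\in\cP_{m-1},\ u\in I,\ \kappa\in\cK).
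\end{equation}
So $\E[V^j\mid Y_0=u]=\int v^j\kappa_{u_0}(dv)=:\theta_j(\kappa)$ for $j\le m-1$, whatever the value of $u$.

\underline{\emph{Step 3: $a$ and $b$ are polynomials.}}
Fix $u_1\in I\setminus\{u_0\}$. Apply Lemma~\ref{lem:rank} to $h(u,y)=uy$ and $\alpha=(\delta_{u_0}+t\delta_{u_1})/(1+t)$, with $t\ge0$ small. The conditional mean of $Y_1$ is $r_\kappa(u)=b(u)+\theta_1(\kappa)a(u)$. So the unique solution of \eqref{eq:mult} is $q(y)=c_ty+c_t'$, where $c_t'$ is a constant and
\[
c_t=\frac{u_0+t\,u_1a(u_1)}{1+t\,a(u_1)} .
\]
By the second part of Lemma~\ref{lem:rank}, $(u-c_t)r_\kappa(u)$ is a polynomial in $u$. Since $a(u_1)\ne0$, we have $c_t\ne c_0$ for $t>0$. Subtracting these two cases shows that $r_\kappa$ is a polynomial. By (R2), $\theta_1(\kappa)$ takes more than one value, so $a$ and $b$ are polynomials. As $a$ has no zero in $I$ and $a(u_0)=1$, it is positive on $I$.

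\underline{\emph{Step 4: the degree.}}
Let $D=\max(\deg a,\deg b)$. If $D\le1$, the bound in (c) follows from $K\ge m$. Suppose that $D\ge2$. Choose $v\in R_{u_0}$ such that $r=b+va$ has degree $D$, and a mechanism with $\kappa_{u_0}=\delta_v$. Apply Lemma~\ref{lem:rank} to $h^m$ and $\alpha=\delta_{u_0}$, for which $q=0$. Since $h^m_u\in\cP_{m-1}$, \eqref{eq:ls} shows that
\[
h^m(u,r(u))=(u_0-u)\sum_{\ell=0}^{m-1}(r(u)-u)^\ell\,(r(u)-u_0)^{m-1-\ell}
\]
has degree at most $K$. All terms in the sum have the same leading term, so its degree is $1+D(m-1)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Sufficiency follows from \eqref{eq:formula}. For necessity, apply Theorem~\ref{thm:main} to each $m\ge3$, with $K$ large enough and the same $u_0$. The functions $a,b$ do not depend on $m$, because \eqref{eq:ls} with $q(y)=y$ determines them. So all conditional moments of $V$ are free of $u$. Bounded laws are determined by their moments, and hence $V\indep Y_0$.
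\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ied}]
Suppose that $(\cm2,\dots,\cm m)$ is a function of the marginal central moments of order at most $K$, where $K=m$ or $3\le m\le K$. Then Theorem~\ref{thm:main}(c) holds. The null mechanism gives $u=b(u)+\theta a(u)$ for some $\theta$. Replacing $V$ by $V-\theta$, we may assume that $b(u)=u$. Then
\begin{equation}\label{eq:cov}
\tau=\theta_1\E[a(Y_0)],\qquad \cm2=\sg12-\sg02-2\theta_1\Cov(Y_0,a(Y_0)).
\end{equation}
Fix $u\ne u_0$ and take the baseline law $\alpha_t$ of Step~1, with $0<t\le t_0$. As the mechanism varies, the vectors $(\E[Y_1^k])_{1\le k\le K}$ form a convex set. This set lies in no hyperplane, because $T_{\alpha_t}$ is injective on $\cP_K$. It therefore has an interior point. From that point we can change the mean of $Y_1$ slightly while keeping its central moments up to order $K$ fixed. This changes $\theta_1$ but not $\cm2$. By \eqref{eq:cov}, $\Cov(Y_0,a(Y_0))=0$ under $\alpha_t$, which means that $a(u)=a(u_0)$. So $a$ is constant, and the first $m-1$ conditional moments of the ICE are free of $u$.

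This proves necessity in (1). Taking all $m\ge3$ and using boundedness proves necessity in (2).

Conversely, the condition in (1) gives $\E[(Y_0-e_0)^\ell(Y_1-Y_0-\tau)^{k-\ell}]=\sg0\ell\,\cm{k-\ell}$ for $1\le\ell\le k\le m$. Expanding $\sg1k$ by the binomial theorem yields \eqref{eq:hkt}, as in \citet{Hashimoto2026}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sd}]
Use Theorem~\ref{thm:main} with $m=K=2$, and normalize $b(u)=u$ as above. An affine function that is positive on $I$ is either constant or a multiple of $u-c$ with $c\notin I$. Conversely, for $c\notin I$ one of $\pm(u-c)$ is positive on $I$. The formulas follow from \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irref}]
The statements are symmetric in the two POs, and they are trivial if one PO is constant under $P$. So assume that neither is. Let $\alpha$ be the law of $Y_0$ under $P$.

(1) Let $\beta$ be a finitely supported law with the first two moments of $Y_1$. Given $\alpha_0,\alpha_1$ as in Lemma~\ref{lem:far} with $n=1$, choose members of $\cA$ with marginals $(\alpha_l,\beta)$. They share $M_2$ with $P$, and hence also $\E[Y_0Y_1]$. Lemma~\ref{lem:far} gives $\Cov_P(Y_0,Y_1)=0$.

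(2) By symmetry, let $\alpha$ have at least three support points. We first choose finitely supported laws $\beta_\nu$, $\nu\ge2$, that have the first four moments of $Y_1$ and converge weakly to a law $\beta$ with at most two atoms. If $Y_1$ takes two values, use its own law. Otherwise use (F1) with $n=2$ and an atom $t\to\infty$. The mass of this atom tends to zero and the laws are tight, so a subsequence converges as required.

Let $\cm3$ be identified from $2N\ge4$ moments. Given $\alpha_0,\alpha_1,\alpha_2$ as in Lemma~\ref{lem:far} with $n=2$, apply Lemma~\ref{lem:pad} with $\varepsilon=1/\nu$. Choose $P_{l,\nu}\in\cA$ with marginals $(\alpha_l^{1/\nu},\beta_\nu)$. Each $P_{l,\nu}$ shares $M_4$ with $P$, and so it has the same $\E[Y_0Y_1]$ as $P$. For fixed $\nu$, the three laws share $M_{2N}$. So they have the same $\cm3$, and hence the same value of $\E[Y_0Y_1^2]-\E[Y_0^2Y_1]$.

Along a subsequence, each $P_{l,\nu}$ converges weakly to a law with marginals $(\alpha_l,\beta)$. The marginal fourth moments are fixed, so expectations of polynomials of degree at most three converge. In the limit, $Y_1^2$ is a fixed affine function of $Y_1$. Therefore $\E[Y_0Y_1^2]$ does not depend on $l$, and neither does $\E[Y_0^2Y_1]$. Lemma~\ref{lem:far}, with $i=1$ and $Z_l=Y_1$, gives $\Cov_P(Y_0,Y_1)=0$.

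(3) By symmetry, let $\alpha$ have infinite support. Fix $i,j\ge1$. Choose $n\ge\max(i,j)$ such that $\E[Y_0^iY_1^j]$ is identified from $2n$ moments. Then choose $N\ge n$ such that $\E[Y_0^rY_1^j]$ is identified from $2N$ moments for all $r\le n$. Let $\beta$ be a finitely supported law with the first $2n$ moments of $Y_1$.

Given $\alpha_0,\dots,\alpha_n$ as in Lemma~\ref{lem:far}, apply Lemma~\ref{lem:pad} and choose $P_{l,\varepsilon}\in\cA$ with marginals $(\alpha_l^\varepsilon,\beta)$. These laws share $M_{2n}$ with $P$, so they have the same $\Cov(Y_0^i,Y_1^j)$ as $P$. For fixed $\varepsilon$ they share $M_{2N}$ with each other, so $\E[Y_0^rY_1^j]$ does not depend on $l$ for $r\le n$.

Along a sequence $\varepsilon\to0$, they converge weakly to laws with marginals $(\alpha_l,\beta)$. The expectations above converge too, because $Y_1$ is uniformly bounded, $\E[Y_0^{2n}]$ is fixed, and $r<2n$. Lemma~\ref{lem:far}, with $Z_l=Y_1^j$, gives $\Cov_P(Y_0^i,Y_1^j)=0$. This holds for all $i,j\ge1$, and $P$ has bounded support, so the POs are independent.

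(4) The raw moments of $\Delta=Y_1-Y_0$ are also polynomials in marginal moments. Fix $n\ge2$. Let $u,v\in\R^n$ be such that the $n^2$ differences $d_{ij}=v_j-u_i$ are distinct. Consider any member of $\cA$ whose marginals are uniform on the coordinates of $u$ and of $v$. Its mass at $(u_i,v_j)$ is
\[
\pi_{ij}(u,v)=\frac{\E\bigl[\prod_{(k,l)\ne(i,j)}(\Delta-d_{kl})\bigr]}{\prod_{(k,l)\ne(i,j)}(d_{ij}-d_{kl})}.
\]
By hypothesis the numerator is a fixed polynomial in $(u,v)$. In particular, the member is unique. The denominator is a product of nonzero real linear forms.

Since $0\le\pi_{ij}\le1$, the numerator is bounded in absolute value by the denominator, and by continuity this holds on all of $\R^{2n}$. So the numerator vanishes on the zero set of each linear factor, and is divisible by it. Cancelling one factor at a time preserves the bound, and shows that $\pi_{ij}$ is a polynomial. Being bounded, it is constant.

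Permuting the coordinates of $u$ or of $v$ does not change the marginals. So all these constants are equal, and $\pi_{ij}=1/n^2$. Hence the identifying polynomial for $\E[\Delta^m]$ agrees, at the moments of every such pair of marginals, with the formula for independent POs. Suppose that both use at most $K$ moments, and take $n\ge K$. By the Vandermonde determinant, these moment vectors fill a set with nonempty interior in $\R^{2K}$. The two polynomials are therefore identical. This holds for every $m$, and the law of the bounded variable $\Delta$ is determined by its moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\underline{\emph{Bounds.}}
Fix a member $P$ with positive variances, and let $\gamma$ be the ratio in \eqref{eq:range}. Every member with the same $M_2$ has the same $\gamma$. Recall that $\sg x2\le e_x(1-e_x)$. Let $\alpha$ be the mixture of the Bernoulli law with mean $e_0$ and of $\delta_{e_0}$ that has variance $\sg02$. It has atoms at $0$ and $1$. Let $\beta$ be the law with mean $e_1$ on either of the sets
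\[
\Bigl\{0,\ e_1+\frac{\sg12}{e_1}\Bigr\},\qquad\Bigl\{e_1-\frac{\sg12}{1-e_1},\ 1\Bigr\}.
\]
In both cases $\beta$ is a law on $[0,1]$ with variance $\sg12$. Choose $P'\in\cA$ with marginals $(\alpha,\beta)$.

We claim that $\E[Y_1\mid Y_0]$ is affine under $P'$. This is clear if $\alpha$ has two atoms. Otherwise let $\alpha''$ be the two-point law given by (F2), and let $p$ be the monic quadratic that vanishes at its atoms. Then $p$ is orthogonal to $1$ and $u$ under $\alpha$. Choose $P''\in\cA$ with marginals $(\alpha'',\beta)$. The laws $P'$ and $P''$ share $M_3$, so they share $\E[Y_0Y_1]$ and $\E[Y_0Y_1^2]-\E[Y_0^2Y_1]$. Because $\beta$ has two atoms, they also share $\E[Y_0^2Y_1]$. Thus $\E_{P'}[p(Y_0)Y_1]=\E_{P''}[p(Y_0)Y_1]=0$. The functions $1,u,p$ form a basis on the three atoms of $\alpha$, and the claim follows.

Consequently, under $P'$,
\[
\E[Y_1\mid Y_0=u]=e_1+\gamma\,\sg12\,(u-e_0)\qquad\text{for }u\in\{0,1\}.
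\]
This value lies between the two atoms of $\beta$. The two choices of $\beta$ give $-1/(1-e_1)\le\gamma(u-e_0)\le1/e_1$ for $u\in\{0,1\}$, which is \eqref{eq:range}.

\underline{\emph{Sharpness.}}
Let $\gamma=\gamma(e_0,e_1)$ be the lower endpoint in \eqref{eq:range} throughout, or the upper endpoint throughout. Given marginals with positive variances, multiply their product by $1+\gamma(u-e_0)(y-e_1)$. This factor is affine in each variable and is nonnegative at the corners of $[0,1]^2$, so it is nonnegative on the square. It also preserves the marginals. If a variance is zero, use the product law. The resulting set of populations covers all marginals, and
\[
\E[Y_0^iY_1^j]=\E[Y_0^i]\,\E[Y_1^j]+\gamma\,\Cov(Y_0^i,Y_0)\,\Cov(Y_1^j,Y_1),
\]
where the last term is zero if a variance is zero. For $i,j\ge1$ the right-hand side uses marginal moments of order at most $i+j$. So every $\cm m$ is identified from $m$ moments, and the case $i=j=1$ attains the endpoint.
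\end{proof}

\end{document}
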